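\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[a4paper,hmargin=1in,vmargin=1.3in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\ud}{\,{\mathrm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\LWE}{\operatorname{LWE}}

\title{The Cost of Learning a Low-Density Separator,\\ in Time and in Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We determine how much computation it takes to benefit from a low-density
separator. The data come from a well-conditioned log-concave density on
$\R^d$ from which one strip of half-width $\gamma$ has been removed, and the
two sides are the two classes. With unlimited time, unlabeled data and a
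single label suffice to learn the classes. We give an algorithm that learns
them from unlabeled data and $n$ labels in time
$\exp\widetilde O(1+\Lambda)$, where
$\Lambda=\min\{d,\ \gamma^{-2/3},\ \gamma^{-2/3}d^2/n^2\}$. We prove that this
exponent is optimal if Learning with Errors (LWE) is nearly exponentially
hard. Under the ordinary LWE assumption, polynomial-time learning has a sharp
threshold at about $d\gamma^{-1/3}$ labels. Below it, unlabeled data improve
on the supervised error by logarithmic factors at most. Above it, they make
the error exponentially small.
\end{abstract}

\section{Introduction}

Many methods for clustering and semi-supervised learning, such as
transductive support vector machines~\cite{Joachims}, rely on the boundary
between classes being visible in unlabeled data as a region of low density.
Ben-David, Lu, P\'al and Sot\'akov\'a~\cite{BLPS} gave this idea a
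statistical foundation. They showed that a soft-margin rule converges to the
homogeneous hyperplane of lowest density, and they asked what the task costs
computationally. The answer decides whether an efficient learner can gain
anything from the low-density assumption.

We answer the question in a setting where the assumption holds in a very
strong form. \emph{Points are drawn from an unknown log-concave density on
$\R^d$, from which a strip of half-width about $\gamma$ around an unknown
homogeneous hyperplane has been removed. Given unlabeled points at will, and
$n$ points labeled by their side, learn to tell the two sides apart.} We
assume that the Hessian of the log-density is bounded above and below. There
are then exactly two clusters, and the only hyperplane of zero density through
the origin is the one that separates them.

Known hardness results do not reach this setting. Karnin et
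al.~\cite{KLLSW} proved that maximizing the margin of a worst-case point set
is NP-hard. The ``parallel pancakes'' of Diakonikolas, Kane and
Stewart~\cite{DKS} hide low-density hyperplanes from statistical query
algorithms. Bruna, Regev, Song and Tang~\cite{BRST}, followed by Gupte, Vafa
and Vaikuntanathan~\cite{GVV}, showed under lattice assumptions that such
distributions defeat all efficient algorithms. Those distributions have many
thin clusters and many gaps. For a single gap the evidence pointed the other
way. Cao and Vempala~\cite{CV} recover it in polynomial time, without labels,
when the underlying density is an affine image of a product of identical
symmetric log-concave factors and the strip is removed from one factor. Their
work leaves the case of general log-concave densities open.

A second line of work asks how many labels unlabeled data can save.
Ben-David, Lu and P\'al~\cite{BLP} studied this without restrictions on
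running time. Frei et al.~\cite{FZCG} showed that self-training improves a
sufficiently good initial classifier on certain well-separated mixtures. Azar
and Nadler~\cite{AN} studied the interplay of labels and computation for
sparse Gaussian mixtures, with lower bounds for low-degree polynomials.

Our results are governed by two quantities,
$$
\theta=\min\{1,\,d/n\},\qquad \Lambda=\min\{d,\ \theta^2\gamma^{-2/3}\}.
$$
Up to a logarithmic factor, $\theta$ is the error obtained from the labels
alone. We give an algorithm that reaches error $e^{-\Omega(1/\gamma^2)}$ in
time $\exp\widetilde O(1+\Lambda)$. It runs in polynomial time once
$n\ge Cd\gamma^{-1/3}\ln^2(1/\gamma)$. Conversely, any learner whose error is
below $\theta$ by a logarithmic factor solves the Learning with Errors problem
(LWE) in dimension $\widetilde\Omega(\Lambda)$, whatever form its classifier
takes. For inverse-polynomial $\gamma$, and ignoring factors $d^{o(1)}$, the
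best achievable error is therefore as follows. The lower bound in the middle
row assumes that LWE is hard.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
 & $1\le n\ll d\gamma^{-1/3}$ & $d\gamma^{-1/3}\ll n\ll d/\gamma$\\
\hline
labels only, unlimited time & $\theta$ & $\theta$\\
with unlabeled data, polynomial time & $\theta$ & exponentially small\\
with unlabeled data, unlimited time & exponentially small & exponentially small\\
\hline
\end{tabular}
\end{center}
In the case $n=0$, this shows that the theorem of Cao and Vempala does not
extend to general log-concave densities. It already fails for a product of
$d-1$ Gaussians and one symmetric, nearly Gaussian factor.

The exponent has a simple origin. Blurred at scale $\sigma$, the gap becomes a
dent of depth $\gamma/\sigma$ and curvature $\gamma/\sigma^3$. For
$\sigma\gg\gamma^{1/3}$ the dent can be filled in without losing
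log-concavity, and the lower bound does exactly that. For
$\sigma\ll\gamma^{1/3}$ it cannot, and the algorithm looks for the excess
curvature. Resolving scale $\sigma$ along a direction known to accuracy
$\theta$ takes polynomials of degree $(\theta/\sigma)^2$.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:local} solves the
problem when the separator is already known to accuracy about $\gamma^{1/3}$.
Section~\ref{sec:global} gives the general algorithm, and
Section~\ref{sec:lower} proves the matching lower bound. Borrowed techniques
are credited where they are used. Section~\ref{sec:concl} lists what remains
open.

\section{Preliminaries}\label{sec:prelim}

Fix a number $\kappa>1$. The letters $c$ and $C$ denote positive constants
that depend only on $\kappa$ and may change from line to line. Throughout,
$d\ge2$ and $\gamma$ is below a sufficiently small such constant. We write
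$\varphi$ for the standard Gaussian density in any dimension. For unit vectors
we put $D(u,w)=\min\{\|u-w\|,\|u+w\|\}$. As is customary for these problems,
algorithms and reductions are described over the real numbers.

\begin{definition}
The family $\F_{d,\gamma}$ consists of the probability densities
$$
f(x)=g(x)\,h(\ip wx)/Z
$$
on $\R^d$, where $w$ is a unit vector and
\begin{enumerate}
\item $g=e^{-V}$ is a probability density whose mean has norm at most
$\kappa$, with $V\in C^2$ and $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$;
\item $h:\R\to[0,1]$ is even, equals $0$ on $[-\gamma,\gamma]$, and equals $1$
outside $[-2\gamma,2\gamma]$.
\end{enumerate}
We call $f$ \emph{sharp} if $1-h$ is the indicator of an interval. The
\emph{label} of $x$ is $\operatorname{sign}\ip wx$.
\end{definition}

\begin{definition}
A \emph{learner} knows $d,\gamma,\kappa$. It receives $n$ labeled and $m$
unlabeled points, drawn independently from an unknown $f\in\F_{d,\gamma}$, and
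outputs a classifier $H:\R^d\to\{\pm1\}$. Its \emph{error} is
$\Pr_{x\sim f}[H(x)\ne\operatorname{sign}\ip wx]$. When $n=0$ we take the
smaller of the errors of $H$ and $-H$, and set $\theta=1$. The running time
includes reading the samples and evaluating $H$ at one point.
\end{definition}

The following facts are standard.

\begin{lemma}\label{lem:std}
Let $e^{-V}$ be a density with $aI\preceq\nabla^2V\preceq bI$, where $a>0$.
Its covariance lies between $I/b$ and $I/a$. Each of its marginals $\rho$ of
dimension one or two satisfies
$$
\rho\ge c\ \text{ on the unit ball},\qquad
\rho(z)+\|\nabla\rho(z)\|+\|\nabla^2\rho(z)\|\le Ce^{-c\|z\|^2},
$$
with constants that depend only on $a$, $b$ and a bound on the norm of the
mean.
\end{lemma}

\begin{proof}
The covariance bounds are the Cram\'er--Rao and Brascamp--Lieb~\cite{BL}
inequalities. The Hessian of $-\ln\rho$ is at least $aI$ by Pr\'ekopa's
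theorem (see~\cite{BL}). It equals
$\E[\nabla_z^2V\mid z]-\Cov(\nabla_zV\mid z)$, so it is at most $bI$.
Integration by parts shows that the mode $z_0$ of $\rho$ has
$\E\|z-z_0\|^2\le2/a$, so $z_0$ is bounded. Taylor's formula for $\ln\rho$ at
$z_0$, together with $\int\rho=1$, gives the stated bounds. \qed
\end{proof}

In particular $Z\ge1-C\gamma\ge1/2$, so $f\le2g$, and for all $v$ and $t\ge0$,
\begin{equation}\label{eq:tail}
\Pr_{x\sim f}\big[\,|\ip vx|>t\|v\|\,\big]\le Ce^{-ct^2}.
\end{equation}

The next lemma says that the soft-margin criterion of~\cite{BLPS} recognizes
the separator. By the \emph{strip} of a unit vector $v$ we mean
$\{x:|\ip vx|\le\gamma/2\}$.

\begin{lemma}\label{lem:strip}
Let $f\in\F_{d,\gamma}$ and let $v$ be a unit vector.
\begin{enumerate}
\item If $\|v-w\|\le C\gamma^2$, then the mass of the strip of $v$ and the
error of $\operatorname{sign}\ip v\cdot$ are at most $e^{-c/\gamma^2}$.
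\item If $\sin\angle(v,w)>10\gamma$, then the strip of $v$ has mass at least
$c\gamma$.
\item The error of $\operatorname{sign}\ip v\cdot$ is at least
$c\,\angle(v,w)-C\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both events in part 1 force $|\ip{v-w}x|\ge\gamma/2$, so (\ref{eq:tail})
applies. For the other parts we work in the plane of $v$ and $w$, where the
marginal of $g$ is at least $c$ on the unit disc. In part 2, the points of the
strip whose coordinate orthogonal to $v$ lies in $[1/4,1/2]$ cover an area of
$\gamma/4$, and they satisfy $|\ip wx|>2\gamma$. In part 3, the two
classifiers disagree on a part of the disc of area $\angle(v,w)$, and $h=1$
outside a part of area $C\gamma$. \qed
\end{proof}

\section{The Local Problem}\label{sec:local}

Suppose that we are given a unit vector $u$ with
$$
D(u,w)\le r_*:=\gamma^{1/3}/\ln(1/\gamma).
$$
The removed points then lie in a thin band around $u^\perp$, across which $g$
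is almost linear. A signed weighting of the band cancels $g$ and leaves the
second moments of the removed points.

Let $\chi$ be the even function that equals $1,-\frac32,\frac12$ on
$[0,1],(1,2],(2,3]$ and vanishes beyond $3$. It satisfies
$\int\chi(s)s^j\ud s=0$ for $j=0,1,2,3$. The \emph{band algorithm} runs
through $r=r_*,r_*/2,\dots$ as long as $r\ge\gamma$. For each $r$ it sets
$R=C_0r\sqrt{\ln(1/\gamma)}$, with $C_0$ a large constant, and estimates
$$
S=-\E_{x\sim f}\big[\chi(\ip ux/R)\,xx^T\big]
$$
from fresh unlabeled points. It then replaces $u$ by a unit eigenvector for
the smallest eigenvalue of the estimate.

\begin{theorem}\label{thm:local}
If $D(u,w)\le r_*$, then with probability at least $0.99$ the band algorithm
outputs $v$ with $D(v,w)\le C\gamma^2$. It uses no labels and runs in time
$\poly(d/\gamma)$.
\end{theorem}

\begin{proof}
Consider a step that starts with $D(u,w)\le r$. Since $S$ does not depend on
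the sign of $u$, we may assume $\|u-w\|\le r$. Omitting the arguments of $h$
and $\chi$, we have $ZS=S_0-S_1-S_2$, where
$$
S_0=\E_g[(1-h)xx^T],\qquad S_1=\E_g[\chi\,xx^T],\qquad
S_2=\E_g[(1-h)(1-\chi)xx^T].
$$

The integrand of $S_2$ vanishes unless $|\ip{u-w}x|\ge R-2\gamma\ge R/2$. For
large $C_0$ this event has probability at most $\gamma^{8}$ under $g$. By
Cauchy--Schwarz, $\|S_2\|\le\gamma^3$.

For $S_1$, take a unit vector $v\perp u$. Let $\rho(s,z)$ be the density of
$(\ip ux,\ip vx)$ under $g$, and put $G_j(s)=\int z^{2-j}\rho(s,z)\ud z$ for
$j=0,1,2$. Lemma~\ref{lem:std} gives $|G_j'|,|G_j''|\le C$. The linear Taylor
polynomial of $G_j$ contributes nothing to $\int\chi(s/R)s^jG_j(s)\ud s$, so
this integral is at most $CR^{3+j}$ in absolute value. The three integrals are
$v^TS_1v$, $u^TS_1v$ and $u^TS_1u$. Hence $\|S_1\|\le CR^3$ and
$\|S_1u\|\le CR^4$. As $\|u-w\|\le R$, also $\|S_1w\|\le CR^4$.

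For $S_0$, take a unit vector $v\perp w$ and define $G_j$ with $w$ in place of
$u$. Lemma~\ref{lem:std} gives $v^TS_0v\ge c\gamma$ and
$w^TS_0w\le C\gamma^3$. Since $h$ is even,
$$
|w^TS_0v|=\Big|\int(1-h(t))\,t\,\big(G_1(t)-G_1(0)\big)\ud t\Big|\le C\gamma^3 .
$$

By Chebyshev's inequality, $\poly(d/\gamma)$ points give an estimate $\hat S$
with $\|\hat S-S\|\le\gamma^3$, with probability $1-\gamma$. Since
$R^3\le C\gamma/\ln^{3/2}(1/\gamma)$, the quadratic form of $\hat S$ is at
least $c\gamma$ on unit vectors of $w^\perp$. So all eigenvalues of $\hat S$
except the smallest are at least $c\gamma$. Moreover
$\|\hat Sw\|\le C(R^4+\gamma^3)$. The new vector $u'$ therefore satisfies
$$
D(u',w)\le C\|\hat Sw\|/\gamma\le C\big(r^4\ln^2(1/\gamma)/\gamma+\gamma^2\big).
$$
For $\gamma\le r\le r_*$ this is at most $r/2$, as the next step requires. In
the last step $r<2\gamma$, and the bound is at most $C\gamma^2$. A union bound
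over the $O(\ln(1/\gamma))$ steps completes the proof. \qed
\end{proof}

It follows that the problem is statistically easy. By the $\epsilon$-net
theorem~\cite{BEHW}, a sample of $C(d/\gamma)\ln(1/\gamma)$ unlabeled points
is likely to meet every strip of mass $c\gamma$. By Lemma~\ref{lem:strip}, the
hyperplane of widest margin is then a valid start for the band algorithm, and
one label orients the result.

\section{Learning the Separator from Few Labels}\label{sec:global}

\begin{theorem}\label{thm:upper}
For every $n\ge0$ there is a learner for $\F_{d,\gamma}$ that uses $n$ labels,
has error at most $e^{-c/\gamma^2}$ with probability at least $2/3$, and runs
in time
$$
\exp\big(C(1+\Lambda)\ln^3(d/\gamma)\big).
$$
If $n\ge Cd\gamma^{-1/3}\ln^2(1/\gamma)$, it runs in time $\poly(d/\gamma)$.
\end{theorem}

The main work is to find a starting point for the band algorithm. We use a
quadratic form on vector fields that can be estimated from samples and that
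would be nonnegative if there were no gap.

\subsection{The Curvature Form}

Let $\gamma^{1/2}\le\sigma\le\gamma^{1/3}$, and let $Y=X+\sigma G$, where
$X\sim f$ and $G\sim N(0,I)$ are independent. We consider smooth fields
$F:\R^d\to\R^d$ that grow at most polynomially, together with their
derivatives. Write $\|F\|_Y^2=\E\|F(Y)\|^2$, using the Frobenius norm for
matrices, and define
$$
Q(F)=\E\Big[\sum_{i,j}\partial_i\partial_j(F_iF_j)(Y)\Big]+\kappa\|F\|_Y^2 .
$$
A field can make $Q$ very negative only by varying quickly along the
directions that cross the gap.

\begin{lemma}\label{lem:sound}
For every unit vector $e$ with $\ip ew\ge2\kappa\sigma^2$,
$$
Q(F)\ge-\frac{C_1\gamma}{\sigma^2\ip ew}\,
\|F\|_Y\big(\|\partial_eF\|_Y+\|F\|_Y\big).
$$
\end{lemma}

\begin{proof}
Let $g_\sigma=e^{-W}$ and $f_\sigma=e^{-U}$ be the convolutions of $g$ and $f$
with $N(0,\sigma^2I)$. Let $\E_y$ and $\Cov_y$ refer to the density in $x$
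proportional to $g(x)e^{-\|x-y\|^2/2\sigma^2}$. By Lemma~\ref{lem:std},
\begin{equation}\label{eq:cov}
(1-\kappa\sigma^2)I\preceq\sigma^{-2}\Cov_y\preceq I .
\end{equation}
Since $\nabla^2W=\sigma^{-2}I-\sigma^{-4}\Cov_y$, this gives
$0\preceq\nabla^2W\preceq\kappa I$.

Put $\pi(y)=\E_y[1-h(\ip wx)]$ and $t(y)=\E_y\ip wx$, so that
$Zf_\sigma=(1-\pi)g_\sigma$. The vector $(x-\E_yx)/\sigma$ is centered, and
its density satisfies Lemma~\ref{lem:std} with $a=1$, $b=2$. Let $\zeta$ be
its coordinate along a unit vector $v$. Applying the lemma in a plane that
contains $v$ and $w$ gives
$$
\E_y[(1-h)(1+\zeta^2)]\le C\,\frac\gamma\sigma\,e^{-ct(y)^2/\sigma^2}.
$$
In particular $\pi\le1/2$ and $1/2\le f_\sigma/g_\sigma\le2$. Differentiation
gives $\partial_v\pi=\sigma^{-1}\E_y[(1-h)\zeta]$ and
$\partial_v^2\pi=\sigma^{-2}\E_y[(1-h)(\zeta^2-\E_y\zeta^2)]$. Hence, by
Cauchy--Schwarz,
$$
\partial_v^2U=\partial_v^2W+\frac{\partial_v^2\pi}{1-\pi}
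+\frac{(\partial_v\pi)^2}{(1-\pi)^2}
\le\kappa+\frac4{\sigma^2}\E_y[(1-h)\zeta^2]\le\kappa+M(y),
$$
where $M(y)=C\gamma\sigma^{-3}e^{-ct(y)^2/\sigma^2}$. Two integrations by
parts now yield
\begin{equation}\label{eq:QM}
Q(F)=\E\big[\ip{\nabla U}F^2-F^T\nabla^2U\,F+\kappa\|F\|^2\big]
\ge-2\int M\|F\|^2g_\sigma .
\end{equation}

We integrate along the lines parallel to $e$. By (\ref{eq:cov}),
$\partial_et=\sigma^{-2}w^T\Cov_ye\ge\ip ew/2$. So the integral of $M$ along
any such line is at most $C\gamma/(\sigma^2\ip ew)$. The supremum of
$\|F\|^2g_\sigma$ on a line is at most the integral of
$|\partial_e(\|F\|^2g_\sigma)|$ along it. Therefore
\begin{equation}\label{eq:lines}
\int M\|F\|^2g_\sigma\le\frac{C\gamma}{\sigma^2\ip ew}
\int\big(2\|F\|\,\|\partial_eF\|+\|F\|^2|\partial_eW|\big)g_\sigma .
\end{equation}
With $\|\cdot\|_2$ the norm of $L^2(g_\sigma)$, another integration by parts
gives
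$$
\|F\partial_eW\|_2^2=\int\partial_e\big(\|F\|^2\partial_eW\big)g_\sigma
\le2\|\partial_eF\|_2\|F\partial_eW\|_2+\kappa\|F\|_2^2 ,
$$
and so $\|F\partial_eW\|_2\le2\|\partial_eF\|_2+\sqrt\kappa\|F\|_2$. The last
integral in (\ref{eq:lines}) is thus at most
$C\|F\|_2(\|\partial_eF\|_2+\|F\|_2)$. The norms $\|\cdot\|_2$ and
$\|\cdot\|_Y$ agree within a factor $\sqrt2$, so (\ref{eq:QM}) gives the
claim. \qed
\end{proof}

\subsection{The Curvature Algorithm}

One step of the algorithm takes a unit vector $u$ and numbers $a\in[-1,1]$ and
$r\in[r_*,4]$. We call this input \emph{valid} if
$$
r/4<\sin\angle(u,w)\le r/2\qquad\text{and}\qquad\|w-au\|\le r .
$$
Let $e$ be the unit vector along the projection of $w$ on $u^\perp$. The step
tries to find a vector correlated with $e$. With constants $c_1,c_2,C_2$,
chosen below in this order, set
$$
\sigma=c_2\min\{\gamma^{1/3},r\},\qquad\alpha=c_1\gamma/\sigma^3,\qquad
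k=\big\lceil C_2\big(r^2\gamma^{-2/3}+\ln(1/\gamma)\big)\big\rceil .
$$
Let $p_0(t)=(1-\cos t)/t=\int_0^1\sin(\omega t)\ud\omega$. This function and
all its derivatives are bounded by $1$, and $p_0,p_0'\in L^2(\R)$. We search
among the fields
\begin{equation}\label{eq:fields}
F(y)=\sum_{j=0}^kp_0^{(j)}\Big(\frac{a\ip uy}{64\sigma}\Big)\,A_j\,y^{\otimes j},
\qquad A_j\in\R^{d\times d^j}.
\end{equation}
Let $\nabla_\perp F$ be the Jacobian of $F$ multiplied on the right by
$I-uu^T$, and put
$$
J(F)=Q(F)+\alpha\Big(\|F\|_Y^2+\frac{\sigma^2}{r^2}\|\nabla_\perp F\|_Y^2\Big).
$$
This is a quadratic form in the coefficients $(A_j)$. The step estimates it
from unlabeled points and takes the field $F$ given by a unit eigenvector for
the smallest eigenvalue. It then estimates
$N=\E[(\nabla_\perp F)^T\nabla_\perp F(Y)]$ from fresh points, and returns a
constant number of leading eigenvectors of the estimate in $u^\perp$. Reading
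directions from the gradients of a fitted polynomial is a known device; see,
for example,~\cite{DKKTZ}.

\begin{lemma}\label{lem:step}
The step runs in time $(dk)^{Ck}$. On a valid input, with probability at least
$1-\gamma$, one of the returned unit vectors $e'$ has $\ip{e'}e^2\ge c$.
\end{lemma}

\begin{proof}
We first exhibit a field with $J<0$. Let $p(t)=p_0(t/64\sigma)$ and
$F^*(y)=p(\ip wy)\,w$. Let $\Psi$ be the convolution of $p^2$ with
$N(0,\sigma^2)$, and let $\rho$ be the density of $\ip wx$ under $g$. The first
term of $Q(F^*)$ equals
$$
\frac1Z\int\Psi''\rho h=\frac1Z\Big(\int\Psi\rho''-\int\Psi''\rho\,(1-h)\Big).
$$
Here $\int\Psi\rho''\le C\int p^2\le C\sigma$. Since $(p_0^2)''(0)=1/2$ and
$|(p_0^2)'''|\le8$, we have $\Psi''\ge(64\sigma)^{-2}/4$ on
$[-\sigma,\sigma]$. So the last integral is at least $c\gamma/\sigma^2$. The
density of $\ip wY$ is bounded, which gives $\|F^*\|_Y^2\le C\sigma$ and
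$\|\nabla_\perp F^*\|_Y^2\le Cr^2/\sigma$. Altogether
$$
J(F^*)\le\sigma\big(C+C\alpha-c\gamma/\sigma^3\big),
$$
with constants independent of $c_1$ and $c_2$. For small $c_1,c_2$ this is at
most $-c\gamma/\sigma^2\le-2\gamma$.

Next we approximate $F^*$ by a field of the form (\ref{eq:fields}). Write
$\ip wy=s+b$, with $s=a\ip uy$ and $b=\ip{w-au}y$, and let
$$
F_k(y)=w\sum_{j\le k}p^{(j)}(s)\,b^j/j! .
$$
Its coefficient vector has norm at most $e^{r/\sigma}\le e^k$. By Taylor's
theorem, the partial derivatives of $F^*-F_k$ in $(s,b)$ of order at most two
are bounded by $\sigma^{-2}|b/\sigma|^j/j!$, with $j\in\{k-1,k,k+1\}$. By
(\ref{eq:tail}),
$$
\big\|\,|b/\sigma|^j/j!\,\big\|_Y\le\Big(\frac{Cr}{\sigma\sqrt j}\Big)^j
\le2^{-j}\le\gamma^{10}
$$
when $C_2$ is large. The weight $\alpha$ and the derivatives of $F^*$ of order
at most two are bounded by $1/\gamma$. Hence $J(F_k)\le-\gamma$, and the
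smallest eigenvalue of $J$ is at most $-\gamma e^{-2k}$.

The matrix of $J$ has at most $d^{k+2}$ rows. Its entries are expectations of
explicit functions of $Y$ with second moments at most $k^{Ck}$. By Chebyshev's
inequality, $(dk)^{Ck}$ points estimate it within $\gamma e^{-2k}/4$ in
operator norm, with probability $1-\gamma/2$. The chosen field then has
$J(F)\le-\gamma e^{-2k}/2$.

It remains to show that this field reveals $e$. Put
$$
A=\|F\|_Y,\qquad B=\frac\sigma r\|\partial_eF\|_Y,\qquad
B_\perp=\frac\sigma r\|\nabla_\perp F\|_Y,\qquad C_3=4C_1/c_1 .
$$
We may assume $c_2\le1/(2C_3)$. Since $\ip ew>r/4\ge2\kappa\sigma^2$ and
$\sigma/r\le c_2$, Lemma~\ref{lem:sound} gives
$$
J(F)/\alpha\ \ge\ A^2+B_\perp^2-C_3\Big(AB+\frac\sigma rA^2\Big)
\ \ge\ B_\perp^2-C_3^2B^2/2 .
$$
As $J(F)\le-\gamma e^{-2k}/2$, we conclude that $e^TNe\ge(2/C_3^2)\tr N$ and
$\tr N\ge e^{-Ck}$. With $(dk)^{Ck}$ further points, with probability
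$1-\gamma/2$, the empirical matrix satisfies
$e^T\hat Ne\ge c_3\tr\hat N>0$, where $c_3=1/C_3^2$. At most $2/c_3$
eigenvalues of $\hat N$ exceed $(c_3/2)\tr\hat N$. The squared projection of
$e$ on their eigenvectors is at least $c_3/2$. So one of these eigenvectors has
$\ip{e'}e^2\ge c_3^2/4$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
We may assume $n\le d/\gamma$, by leaving further labels unread. If $n\ge1$,
set one labeled point aside. If $n\le2d$, let $u_0$ be any unit vector.
Otherwise use linear programming to find a homogeneous halfspace consistent
with the other labeled points, and let $u_0$ be its unit normal. With
probability $0.99$ its error is at most $C(d/n)\ln(n/d)$~\cite{BEHW}. In both
cases, by part 3 of Lemma~\ref{lem:strip},
$$
\sin\angle(u_0,w)\le r_0:=\min\{1,\,C\theta\ln(1/\gamma)\}.
$$

We now build a list that contains a vector $u$ with $D(u,w)\le r_*$. If
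$r_0\le r_*/2$, the list is $\{u_0\}$. This is the case when
$n\ge Cd\gamma^{-1/3}\ln^2(1/\gamma)$. If $\Lambda=d$, the list is an
$r_*$-net of the sphere, obtained from a grid of $\exp(Cd\ln(d/\gamma))$
points.

Otherwise start with $\{u_0\}$ and perform $C\ln(1/\gamma)$ rounds. In each
round, run the step for every $u$ in the list, every $a$ in a $\gamma$-net of
$[-1,1]$, and every power of two $r\in[r_*,4r_0]$. For every returned $e'$, add
to the list a $\gamma$-net of the unit circle in the span of $u$ and $e'$.

Let $x$ be the smallest value of $\sin\angle(u,w)$ in the list. If $x>r_*/2$,
one of the inputs of the next round is valid and uses the best $u$. By
Lemma~\ref{lem:step}, with probability $1-\gamma$ the round reduces $x$ to at
most $\sqrt{1-c}\,x+\gamma\le(1-c/3)x$. So with probability $0.99$ the final
list has $x\le r_*/2$, as required. The list grows by a factor
$\poly(1/\gamma)$ per round, so its length is at most
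$\exp(C\ln^2(1/\gamma))$. Every step has $k\le C(1+\Lambda)\ln^2(1/\gamma)$.
This gives the stated running time.

Finally, run the band algorithm from every vector in the list. Draw
$C\gamma^{-2}\ln(2\cdot\text{length of the list})$ fresh points, and select the
output whose strip contains the fewest of them. By Theorem~\ref{thm:local},
Lemma~\ref{lem:strip} and Hoeffding's inequality, the selected vector has
$\sin\angle(\cdot,w)\le10\gamma$ with probability $0.98$. One more run of the
band algorithm gives $v$ with $D(v,w)\le C\gamma^2$. We orient $v$ by the
reserved labeled point, if there is one, and apply part 1 of
Lemma~\ref{lem:strip}. \qed
\end{proof}

\section{The Impossibility of Faster Learning}\label{sec:lower}

In the problem $\LWE(\ell,q,\beta)$ of Regev~\cite{Regev}, an algorithm draws
independent pairs $(a,y)$, with $a$ uniform in $\Z_q^\ell$ and $y\in\R/\Z$. In
the \emph{planted} case, $y=\ip as/q+e \bmod 1$, where $e\sim N(0,\beta^2)$ and
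the secret $s$ is drawn once, uniformly from $\{\pm1\}^\ell$. In the
\emph{null} case, $y$ is uniform and independent of $a$. An algorithm
\emph{solves} the problem if its acceptance probabilities in the two cases
differ by at least $1/2$.

\begin{theorem}\label{thm:lower}
Let $\ell$ and $q$ be integers, and suppose that
$$
C\ln(d/\gamma)\le\ell\le\frac{c\Lambda}{\ln^2(d/\gamma)},\qquad
e^{-\ell}\le\beta\le\gamma/\ell,\qquad q\ge\ell^2/\beta .
$$
Suppose that a learner uses $n$ labeled and $m\le2^\ell$ unlabeled points, runs
in time $T$, and for every $f\in\F_{d,\gamma}$ has error at most
$c\theta/\ln(d/\gamma)$ with probability at least $2/3$. Then
$\LWE(\ell,q,\beta)$ can be solved in time $T\cdot\poly(d/\gamma,\ln q)$. If
$(m+n)\beta\sqrt\ell\le c$, it is enough that the learner succeeds on sharp
densities.
\end{theorem}

The proof needs three lemmas. They construct the hard densities, generate the
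unlabeled points from LWE pairs, and generate the labeled points without
knowledge of the secret.

\subsection{A Density with One Gap}

LWE lets us delete Gaussian points near a hidden periodic family of parallel
hyperplanes. We choose a new random period for each point. The hyperplane
through the origin belongs to every family, so it becomes an empty strip,
while the others are smeared out. Averaging over periods was used for
halfspaces with Massart noise in~\cite{DK,DKMR}. Here we use it to make all
gaps but one disappear into a log-concave density.

Let $1\le K\le c_0\gamma^{-1/3}$, with $c_0$ a small constant. Let
$\lambda\in[K,2K]$ be random, such that $K/\lambda$ has a fixed smooth density
$\nu$ supported in $[1/2,1]$. Let $e$ be an independent symmetric random
variable with $|e|\le\gamma/4$. For $w\ne0$, define
$$
\psi(t)=\Pr\big[\operatorname{dist}(\lambda t+e,\Z)>\tfrac32\lambda\gamma\big],
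\qquad f_w(x)=\varphi(x)\,\psi(\ip wx)/Z(w),
$$
where $Z(w)$ is the normalizing constant. In this section $w$ need not be a
unit vector. We call it \emph{typical} if $0.9\le\|w\|\le1.1$.

\begin{lemma}\label{lem:density}
We have $\psi(t)\ge1-\eta$ for $|t|>2\gamma$, where $\eta=C\gamma K$. For
typical $w$:
\begin{enumerate}
\item $f_w\in\F_{d,\gamma}$, with normal $w/\|w\|$, and $f_w$ is within total
variation distance $C\,\E|e|$ of a sharp member with the same normal;
\item $|Z(w)-Z_0|\le e^{-K^2}$, where $Z_0=1-3\gamma\,\E\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $3\lambda\gamma<1$, we can write $\psi=1-b_0-b$, with
$$
b_0(t)=\Pr\big[|t+e/\lambda|\le\tfrac32\gamma\big],\qquad
b(t)=\sum_{j\ne0}\Pr\big[|t-(j-e)/\lambda|\le\tfrac32\gamma\big].
$$
Both functions are even. Given $e$, the variable $(j-e)/\lambda$ has density
$$
\nu_j(t)=\frac K{|j-e|}\,\nu\Big(\frac{Kt}{j-e}\Big).
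$$
A point $t$ lies in the support of $\nu_j$ for at most $K|t|+1$ indices
$j\ne0$, and each of these has $|j-e|\ge\max\{K|t|,3/4\}$. Hence
$\sum_{j\ne0}|\nu_j^{(i)}(t)|\le CK^{i+1}$ for $i=0,1,2$. The function $b$ is
the convolution of $\E\sum_{j\ne0}\nu_j$ with the indicator of an interval of
length $3\gamma$, so
$$
0\le b\le C\gamma K,\qquad|b'|\le C\gamma K^2,\qquad|b''|\le C\gamma K^3 .
$$

The function $b_0$ equals $1$ for $|t|\le\frac54\gamma$ and $0$ for
$|t|>\frac74\gamma$. The function $b$ vanishes on $[-2\gamma,2\gamma]$,
because $|(j-e)/\lambda|\ge3/(8K)>4\gamma$ for $j\ne0$. This proves the bound
on $\psi$ and shows that $\psi=(1-b_0)(1-b)$.

Take $g$ proportional to $\varphi(x)(1-b(\ip wx))$, and $h(t)=1-b_0(\|w\|t)$.
Then $g$ has mean zero, and the Hessian of $-\ln g$ differs from $I$ by at most
$C\gamma K^3\le Cc_0^3\le1-1/\kappa$. So $f_w\in\F_{d,\gamma}$. Replacing
$b_0$ by the indicator of $[-\frac32\gamma,\frac32\gamma]$ changes it by at
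most $2\E|e|$ in $L^1(\R)$, which gives the sharp member.

For part 2, fix $\lambda$ and $e$, and let $x\sim N(0,I)$. The density of
$\lambda\ip wx+e \bmod 1$ is within
$2\sum_{j\ge1}e^{-2\pi^2j^2\lambda^2\|w\|^2}\le e^{-K^2}$ of $1$. The deleted
arc has length $3\lambda\gamma$. Averaging over $\lambda$ and $e$ gives the
claim. \qed
\end{proof}

\subsection{Generating the Unlabeled Points}

The passage from LWE pairs to Gaussian points follows~\cite{GVV,DKR}, and
rejection according to $y$ comes from~\cite{BRST}. We include the proof
because we need a different scale for each point. Let $\ell\ge C$, let $\beta$
and $q$ be as in Theorem~\ref{thm:lower}, and let the noise $e$ in the
definition of $\psi$ be $N(0,2\beta^2)$ conditioned on
$|e|\le2\beta\sqrt\ell$.

\begin{lemma}\label{lem:unlabeled}
Let $w_0\in\R^d$, a matrix $U\in\R^{d\times\ell}$ with orthonormal columns,
and a number $r\ge\sqrt{\ell\ln\ell}/K$ be given. An efficient procedure turns
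$C(m+\ell)$ LWE pairs into $m$ points of $\R^d$ whose joint law, up to total
variation distance $C(m+\ell)e^{-\ell}$, is
\begin{enumerate}
\item $f_w^m$ in the planted case, provided that $w=w_0+rUs/\sqrt\ell$ is
typical;
\item $N(0,I)^m$ in the null case.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a planted pair $(a,y)$. Put $a'=a/q+z \bmod 1$, where
$z\sim N(0,(\beta^2/\ell)I)$. The Fourier coefficient of
$(a',\,y-\ip{a'}s)$ at $(k,j)\in\Z^\ell\times\Z$ vanishes unless
$k\in q\Z^\ell$, and then it equals
$$
\exp\Big(-\frac{2\pi^2\beta^2}\ell\big(\|k-js\|^2+\|js\|^2\big)\Big)
\le\exp\Big(-\frac{2\pi^2\beta^2}3\Big(\frac{\|k\|^2}\ell+j^2\Big)\Big).
$$
Since $\beta^2q^2/\ell\ge\ell^3$ and $\beta\ge e^{-\ell}$, the coefficients
with $k\ne0$ sum to at most $e^{-\ell}$. Those with $k=0$ describe a uniform
$a'$ together with an independent $N(0,2\beta^2)$ variable modulo $1$.
Truncating this variable costs $2e^{-\ell}$. So, at a cost of $3e^{-\ell}$ per
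pair, we may assume that $a'$ is uniform on the torus and that
$y=\ip{a'}s+e$, with $e$ independent of $a'$. In the null case we may likewise
assume that $(a',y)$ is uniform.

Draw $\lambda$ and put $\varsigma=\lambda r/\sqrt\ell\ge\sqrt{\ln\ell}$. The
density $\vartheta$ of $N(0,\varsigma^2I_\ell)$ modulo $1$ is at most
$(1+3e^{-2\pi^2\varsigma^2})^\ell\le2$. Keep the pair with probability
$\vartheta(a')/2$. For every $\lambda$, it is kept with probability exactly
$1/2$. Then draw $x'$ from $N(0,I_\ell)$ conditioned on
$\varsigma x'=a' \bmod 1$. Given $\lambda$, the vector $x'$ is standard
Gaussian, and in the planted case $y=\varsigma\ip{x'}s+e \bmod 1$.

Let $x=Ux'+(I-UU^T)G$, with a fresh $G\sim N(0,I_d)$, and let
$y'=y+\lambda\ip{w_0}x$. Then $x\sim N(0,I_d)$ is independent of
$(\lambda,e)$. In the planted case $y'=\lambda\ip wx+e \bmod 1$. In the null
case $y'$ is uniform and independent of $(x,\lambda)$. Output $x$ if
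$\operatorname{dist}(y',\Z)>\frac32\lambda\gamma$. The output has density
$f_w$ in the first case and $\varphi$ in the second. Each pair yields an output
with probability at least $1/4$. So $C(m+\ell)$ pairs suffice, except with
probability $e^{-\ell}$. \qed
\end{proof}

Take $w_0=0$, $r=1$ and $U$ uniformly random. The lemma then shows that, for a
random unit vector $w$, merely distinguishing $f_w$ from the standard Gaussian
is as hard as LWE in any dimension $\ell\le d$ with $\ell\ln\ell\le K^2$.

\subsection{Generating the Labeled Points}

The reduction must produce exact labels for a vector $w$ that it does not
know. We attach to each labeled point a \emph{tag}, which reveals more than
the label and makes the posterior law of $w$ Gaussian. A tag is a measurement
of $\ip wx$ whose noise is proportional to the distance of $x$ from the gap.
The secret can then be placed in the uncertainty that remains. Latent scales
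that make a posterior Gaussian are familiar from Bayesian data
augmentation~\cite{PS}. Put $L=10\sqrt{\ln(d/\gamma)}$.

\begin{lemma}\label{lem:labeled}
Suppose that $d\ge C$, $K\ge L$ and $n\gamma K\le cd$. In time
$\poly(d/\gamma)$ one can generate a labeled sample $S$ of size $n$, a vector
$\mu$ and a matrix $\Sigma\succeq0$, with the following properties.
\begin{enumerate}
\item If $w\sim N(\mu,\Sigma)$, then $(w,S)$ is within total variation distance
$0.01$ of the pair obtained by drawing $w\sim N(0,I/d)$ and then $n$ labeled
points from $f_w$.
\item With probability at least $0.98$, at least $d/2$ eigenvalues of $\Sigma$
are at least $c_4\theta^2/(dL^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=e^{-L^2/20}=(\gamma/d)^5$, and let $\tau=c_5\theta/L$, with $c_5$ a
small constant. Note that $n\le d/\gamma$ and $\ln(1/\tau)\le L^2$. Define
$$
I_*=\int_1^\infty\varphi(z-L)\frac{\ud z}z\ge\frac cL,\qquad
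\Gamma(t)=\frac1{I_*}\int_\tau^1\varphi\Big(\frac t\sigma-L\Big)
\frac{\ud\sigma}\sigma .
$$
The function $\Gamma$ approximates the indicator of $t>0$. Indeed, the values
of $\sigma$ with $t/\sigma<1$ contribute at most
$\varphi(L-1)\ln(1/\tau)/I_*\le\delta$. For $t>0$, the substitution
$z=t/\sigma$ turns the integral into $\int_t^{t/\tau}\varphi(z-L)\ud z/z$.
Hence
$$
\Gamma(t)\le\mathbf 1[t>0]+\delta\ \text{ for all }t,\qquad
\Gamma(t)\ge1-\delta\ \text{ for }2L\tau\le t\le L/2 .
$$
By Lemma~\ref{lem:density}, the function
$$
\psi_0(t)=\psi(t)+2\delta-(1-\eta)\big(\Gamma(t-2\gamma)+\Gamma(-t-2\gamma)\big)
$$
is therefore nonnegative. It is at most $2$ everywhere, and at most
$\eta+3\delta$ when $2L\tau\le|t|-2\gamma\le L/2$.

Let $P$ be the law of the following experiment. Draw $w\sim N(0,I/d)$, and
then $n$ independent tagged points. With $t=\ip wx$, a tagged point is of one
of two kinds.
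\begin{itemize}
\item It has a \emph{noisy tag} $(y,\sigma)\in\{\pm1\}\times[\tau,1]$ and label
$y$. The joint density of $(x,y,\sigma)$ is
$$
\frac{\varphi(x)}{Z(w)+2\delta}\cdot\frac{1-\eta}{I_*\,\sigma}\,
\varphi\Big(\frac{yt-2\gamma}\sigma-L\Big).
$$
\item It has the \emph{exact tag} $t$ and label $\operatorname{sign}t$. The
density of $x$ on this event is $\varphi(x)\psi_0(t)/(Z(w)+2\delta)$.
\end{itemize}
The marginal density of $x$ is proportional to $\varphi(x)(\psi(t)+2\delta)$.
For typical $w$, the label differs from $\operatorname{sign}t$ with probability
at most $C\delta$. So for typical $w$ the labeled sample is within distance
$Cn\delta$ of a true labeled sample from $f_w$. The vector $w$ is typical
except with probability $2e^{-c'd}$, where $c'>0$ is absolute.

Let $P'$ be the probability measure proportional to $\Delta(w)P$, where
$$
\Delta(w)=\Big(\frac{Z(w)+2\delta}{Z_0+2\delta}\Big)^n .
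$$
For typical $w$, Lemma~\ref{lem:density} gives $|\Delta-1|\le Cne^{-K^2}$. For
every $w$ we have $\Delta\le Z_0^{-n}\le e^{Cn\gamma K}\le e^{c'd/2}$, if the
constant in the hypothesis is small. Hence $P$ and $P'$ are within distance
$0.001$.

Under $P'$ the normalizing constants cancel. A noisy tag contributes a
Gaussian factor in $\ip wx$ of variance $\sigma^2$. An exact tag contributes a
linear constraint on $w$ and a weight that depends only on the tag. So the law
of $w$ given the tagged points is exactly a Gaussian $N(\mu,\Sigma)$, which can
be computed by linear algebra. Let $E$ be the orthogonal complement of the
exactly tagged points. Then $\Sigma$ vanishes on $E^\perp$, and on $E$ it is
the inverse of the compression to $E$ of
$$
\Omega=dI+\sum_{i\ \text{noisy}}x_ix_i^T/\sigma_i^2 .
$$

The algorithm runs the experiment $P$, discards its $w$, and outputs the
labeled points together with $(\mu,\Sigma)$. The experiment only requires
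evaluating explicit integrals of bounded dimension to inverse-polynomial
accuracy. If we redraw $w\sim N(\mu,\Sigma)$, the joint law is within $0.001$
of $P'$, and so within $0.002$ of $P$. This proves part 1.

For part 2, condition on a typical $w$ in the experiment. By the bounds on
$\psi_0$, the expected number of exact tags is at most
$Cn(L\tau+\gamma K+\delta)\le d/1000$. Here we used $nL\tau\le c_5d$. So
$\dim E\ge3d/4$ with probability $0.996$. For fixed $(y,\sigma)$, the function
$\sigma^{-1}\varphi((yt-2\gamma)/\sigma-L)$ is a probability density in $t$.
Its integral against $\|x\|^2\varphi(x)$ is therefore at most $Cd$. It follows
that
$$
\E\tr\Omega\le d^2+CndL\int_\tau^1\frac{\ud\sigma}{\sigma^2}
\le d^2+\frac{CndL}\tau\le\frac{Cd^2}{\tau^2}.
$$
By Markov's inequality, with probability $0.99$ at most $d/4$ eigenvalues of
the compression exceed $Cd/\tau^2$. At least $d/2$ eigenvalues remain, and they
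give eigenvalues of $\Sigma$ of size at least $c\tau^2/d$. \qed
\end{proof}

\subsection{The Reduction}

\begin{proof}[of Theorem~\ref{thm:lower}]
Take $K=c_0\gamma^{-1/3}$. The hypotheses give $\Lambda\ge C\ln^3(d/\gamma)$.
Hence $d\ge C$, $K\ge L$, $\theta\ge\gamma^{1/3}L$ and $n\le d\gamma^{-1/3}$,
and Lemma~\ref{lem:labeled} applies. The algorithm for LWE proceeds as follows,
and rejects if a step fails.
\begin{enumerate}
\item Generate $(S,\mu,\Sigma)$ by Lemma~\ref{lem:labeled}. Find an orthogonal
projection $\Pi$ of rank at least $d/2$ such that
$\Sigma\succeq\Sigma_0:=c_4\theta^2\Pi/(dL^2)$.
\item Independently draw $w_0\sim N(\mu,\Sigma-\Sigma_0)$, the length $r$ of an
$N(0,\Sigma_0)$ vector, and a uniformly random isometry $U$ from $\R^\ell$ into
the range of $\Pi$. Check that $r^2\ge c_4\theta^2/(4L^2)$, which holds with
probability at least $0.99$.
\item Generate $m$ points by Lemma~\ref{lem:unlabeled}. This is allowed, since
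$K^2r^2\ge c\Lambda/\ln(d/\gamma)\ge\ell\ln\ell$.
\item Run the learner on $S$ and these points, and obtain $H$. From
$\poly(d/\gamma)$ evaluations of $H$, compute a vector $v$ that is, with
probability $0.99$, within $\gamma$ of $\sqrt{\pi/2}\,\E[H(G)G]$, where
$G\sim N(0,I)$.
\item Accept if the span of $v$ and $w_0$ contains a unit vector $z$ with
$\|U^Tz\|^2\ge1/2$.
\end{enumerate}

Consider the planted case. For every $s$, the vector $rUs/\sqrt\ell$ has law
$N(0,\Sigma_0)$, so $w=w_0+rUs/\sqrt\ell$ has law $N(\mu,\Sigma)$. By the three
lemmas, up to an error of $0.06$ in total variation, $w$ is typical and the
learner receives true samples from $f_w\in\F_{d,\gamma}$. If
$(m+n)\beta\sqrt\ell\le c$, Lemma~\ref{lem:density} lets us replace $f_w$ by a
sharp density at a further cost of $0.01$.

Suppose that the learner has error $\epsilon\le c\theta/\ln(d/\gamma)$. Since
$f_w\ge\varphi/2$ where $|\ip wx|>2\gamma$, one of $\pm H$ differs from
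$\operatorname{sign}\ip w\cdot$ on a set $B$ of Gaussian measure at most
$2\epsilon+C\gamma$. For every unit vector $z$, splitting at
$|\ip zG|=2\sqrt{\ln(1/\gamma)}$ gives
$\E[|\ip zG|\,\mathbf 1_B(G)]\le C(\epsilon+\gamma)\sqrt{\ln(1/\gamma)}$. Also
$\sqrt{\pi/2}\,\E[\operatorname{sign}\ip wG\,G]=w/\|w\|$. So for one choice of
sign,
\begin{equation}\label{eq:chow}
\big\|\pm\|w\|v-w\big\|\le C(\epsilon+\gamma)\sqrt{\ln(1/\gamma)}\le r/10 .
\end{equation}
The vector $\pm\|w\|v-w_0$ is then within $r/10$ of a vector of length $r$ in
the range of $U$, and the algorithm accepts. The acceptance probability is
therefore at least $2/3-0.08>0.55$.

Consider the null case. Up to an error of $0.01$, the unlabeled points are
Gaussian and independent of everything else. Given $\Pi$, the pair $(v,w_0)$ is
then independent of $U$. Let $(z_i)$ be an orthonormal basis of the span of $v$
and $w_0$. Then $\E\sum_i\|U^Tz_i\|^2\le4\ell/d$, while acceptance forces this
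sum to be at least $1/2$. The acceptance probability is thus at most
$0.01+8\ell/d<0.05$. \qed
\end{proof}

We finish by stating the consequences under two usual assumptions. Both concern
$\LWE(\ell,q,\ell^{-B})$, for every constant $B\ge1$, with $q$ the least prime
above $\ell^{B+2}$.
\begin{description}
\item[(P)] No algorithm solves the problem, for all large $\ell$, in time
$\poly(\ell)$.
\item[(E)] For every $\zeta>0$, no algorithm does so in time
$2^{\ell^{1-\zeta}}$.
\end{description}
Binary secrets are as hard as uniform ones, up to a logarithmic factor in the
dimension and a polynomial factor in the noise~\cite{BLPRS,Micciancio}. Thus
(P) is the standard LWE assumption with polynomial modulus. Assumption (E) is
consistent with the best known attacks, such as~\cite{KF}, and an assumption of
this strength is used in~\cite{DKR}. We say that a learner \emph{beats the
supervised rate} if it meets the error requirement of Theorem~\ref{thm:lower}
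for all large $d$.

\begin{corollary}
Fix $a>0$ and $b\ge0$. Let $\gamma=d^{-a}$ and $n=\lfloor d^b\rfloor$, where
$n=0$ is also allowed if $b=0$. Put
$$
\xi=\min\{1,\ 2a/3-2\max\{0,b-1\}\}.
$$
\begin{enumerate}
\item Error $e^{-c/\gamma^2}$ is achievable in polynomial time if $\xi<0$, and
in time $\exp(d^{\xi+o(1)})$ otherwise.
\item If $\xi>0$ and {\rm(P)} holds, no polynomial-time learner beats the
supervised rate, even on sharp densities.
\item If $0<\zeta<\xi$ and {\rm(E)} holds, no learner with running time
$\exp(d^{\xi-\zeta})$ beats the supervised rate.
\item If $b<1+a$, no learner without unlabeled points beats the supervised
rate, whatever its running time.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\Lambda=\Theta(d^\xi)$, so part 1 is Theorem~\ref{thm:upper}. For
parts 2 and 3, fix $0<\zeta<\xi$. Given $\ell$, take
$d=\lceil\ell^{1/(\xi-\zeta/2)}\rceil$, and choose $B$ so that
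$\beta=\ell^{-B}\le\gamma/\ell$. In part 2, choose $B$ so large that also
$(m+n)\beta\sqrt\ell\le c$. Theorem~\ref{thm:lower} then contradicts (P) or
(E), respectively.

For part 4, run the reduction with $K=L$, noise $e=0$, $\ell=1$ and $s=1$, and
omit step 3. Since $b<1+a$, the hypotheses of Lemma~\ref{lem:labeled} and
inequality (\ref{eq:chow}) hold for large $d$. The analysis of the planted case
gives an acceptance probability above $0.55$. But the learner's input is now
independent of $U$ given $\Pi$, so this probability is at most $8/d$. This is a
contradiction. \qed
\end{proof}

\section{Conclusions and open questions}\label{sec:concl}

An empty strip between two log-concave clusters determines the classes, but it
does not by itself help an efficient learner. Under the LWE assumption, the
strip becomes useful only when the labels have located it to accuracy about
$\gamma^{1/3}$. From that point on, unlabeled data finish the job. With fewer
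labels the learner must pay in time, at the rate given by $\Lambda$. The lower
bound covers every method, including transductive support vector machines,
self-training and graph-based algorithms.

Three questions remain. First, our lower bound holds for every family that
contains $\F_{d,\gamma}$, but our algorithms use both bounds on the Hessian. We
do not know whether the exponents $2/3$ and $1/3$ can be attained for all
isotropic log-concave densities, for example for uniform distributions on
convex bodies.

Second, for sharp densities our reduction needs the LWE noise to be smaller
than the inverse of the sample size. Under (E), it therefore gives the exponent
$\xi$ on sharp densities only against learners with polynomially many samples.
Can exponentially many samples exploit a perfectly sharp edge?

Finally, the comparison of curvatures behind the scale $\gamma^{1/3}$ is local
and does not depend on the separator being flat. It would be interesting to
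know whether the same scale governs the use of unlabeled data for curved
boundaries.

\end{document}
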